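# Sequencing depth and the principal subspace of a low-rank centered log-ratio matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal component analysis of microbiome data is usually based on the centered log-ratio (clr) matrix, which is observed only through read counts. This paper asks how accurately the principal subspace of a rank-$r$ clr matrix can be recovered from many samples with only $m$ reads each. At no fixed depth is the subspace identifiable in general. We show that the largest distance between two subspaces producing the same count distribution is $\exp\{-m^{\theta+o(1)}\}$, where $\theta=2^r/(2^r-1)$. We also determine the logarithm of the minimax risk, up to a logarithmic factor, for $n$ samples of any depth $m\le\log n$. For Poisson depths with a fixed mean, the minimax risk is $\exp\{-\log n/(\log\log n)^{1-2^{-r}+o(1)}\}$. A minimum distance estimator attains the upper bounds. The exponent $2^r$ comes from subspaces whose loadings lie on $r$ separate scales, and almost every subspace is easier to estimate.

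## 1. Introduction

Sequencing studies record how many reads of each sample belong to each bacterial taxon. The main directions of variation are commonly described by the principal subspace of the clr-transformed compositions [1]. Li, Li and Cao [15] modelled the clr matrix as low rank and estimated it directly from the counts. For $n$ samples of depth $m$ and a fixed number of taxa, their bound on the squared subspace error has order $(\log n)/m$, and it requires $m\gtrsim\log n$. In their simulations, pooling samples improves the subspace much less than it improves the matrix.

The subspace has a fixed number of parameters and is shared by all samples, so one may hope that many samples compensate for shallow sequencing. This is true if low rank is imposed on the compositions themselves, as in [6]. Two reads from a sample give an unbiased estimate of the outer product of its composition with itself, and averaging recovers the subspace. We ask what happens for the clr matrix.

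This is an incidental parameter problem [16]. General methods reduce the bias of a common parameter to a prescribed power of $1/m$; see [3] and the related proposal in [11]. For average effects in panel models, identified sets and biases are known to decay geometrically in $m$ [2, 7, 10]. Cui and Xu [9] show that exact identifiability fails almost everywhere in latent variable models with a flexible latent distribution. The closest analytic results are the Bernstein–Walsh inequalities on exponential curves of Coman and Poletsky [8] and Kadyrov and Lawrence [12]; see also [4]. These compare the norm of a polynomial on a curve with its norm on a polydisc, and their constants depend on the Diophantine properties of the curve. A minimax problem needs bounds that are uniform over subspaces, including nearly rational ones.

In this paper we prove such bounds for every rank. The worst-case ambiguity decays faster than geometrically in the depth, with exponents $2,\ 4/3,\ 8/7,\dots$ for ranks $1,2,3,\dots$. Equivalently, with unlimited samples, the depth needed to guarantee accuracy $\epsilon$ is
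$$(\log 1/\epsilon)^{1-2^{-r}+o(1)}.$$
We also obtain the trade-off between depth and sample size, both for a common depth and for the Poisson depths of [15]. To our knowledge these rates are new for every $r$.

## 2. A Multinomial Model for Counts with a Low-Rank CLR Matrix

Fix integers $r\ge1$ and $p\ge r+2$, and numbers $B>0$ and $0<\kappa\le B^2/(20p)$. Let
$$\mathcal B=\{z\in\mathbb R^p:\ z^T\mathbf 1=0,\ \max_j|z_j|\le B\}.$$
The composition with clr vector $z$ is $\operatorname{softmax}(z)$. Given the clr matrix $Z^*\in\mathbb R^{n\times p}$, we observe independent count vectors
$$W_i\sim\operatorname{Mult}\{m,\operatorname{softmax}(Z_i^*)\},\qquad i=1,\dots,n.$$

**Assumption 1.** The rows of $Z^*$ lie in $\mathcal B$, its rank is $r$, and $\sigma_r^2(Z^*)\ge\kappa n$.

The assumption excludes vanishingly rare taxa and weak components. The target is the row space $V(Z^*)$, and the loss is
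$$\Delta(V,V')=\|\sin\Theta(V,V')\|_F .$$
The minimax risk under Assumption 1 is
$$R(n,m)=\inf_{\hat V}\sup_{Z^*}\mathbf E\,\Delta\{\hat V,V(Z^*)\}.$$

Let $\mathcal G$ be the set of probability measures on $\mathcal B$ whose second moment matrix has rank $r$ and $r$th eigenvalue at least $\kappa$. Write $V(G)$ for the range of that matrix. Assumption 1 says that the empirical distribution $G^*$ of the rows belongs to $\mathcal G$.

Let $\pi_m(z)$ be the vector of multinomial probabilities of all count vectors of depth $m$, and put $\pi_m(G)=\int\pi_m\,dG$. The ambiguity that remains with unlimited samples is
$$\delta_m=\sup\big\{\Delta(V(G),V(G')):\ G,G'\in\mathcal G,\ \pi_m(G)=\pi_m(G')\big\}.$$

Unless stated otherwise, the positive constants $c,C,n_0$ depend only on $p,r,B,\kappa$.

## 3. Minimum Distance Estimation of the Principal Subspace

Individual rows cannot be estimated well at a small depth, so we fit their distribution by the minimum distance method [20]. Let $\hat\pi$ be the empirical distribution of $W_1,\dots,W_n$, and define
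$$\hat G\in\arg\min_{G\in\mathcal G}\|\pi_m(G)-\hat\pi\|_1,\qquad \hat V=V(\hat G).\tag{1}$$
A minimizer exists because $\mathcal G$ is weakly compact. Zero counts need no special treatment.

There are at most $D=(m+1)^p$ count vectors. Each coordinate of $\hat\pi$ is unbiased for the corresponding coordinate of $\pi_m(G^*)$, with variance at most its mean divided by $n$. Hence
$$\mathbf E\|\pi_m(\hat G)-\pi_m(G^*)\|_1\le2\,\mathbf E\|\hat\pi-\pi_m(G^*)\|_1\le2\sqrt{D/n}.\tag{2}$$

## 4. Theoretical Properties of the Subspace and Its Estimator

### 4.1. Identification bounds at a fixed depth

**Theorem 1.** Let $\theta=2^r/(2^r-1)$. For every $m\ge1$,
$$\exp\{-Cm^\theta\log^2(2m)\}\le\delta_m\le C\exp(-cm^\theta).$$

In particular, $\delta_m>0$ at every depth. The exponent does not depend on the number of taxa.

### 4.2. Estimation bounds under fixed and Poisson depths

Define
$$b_{n,m}=\max\Big[2,\ \min\Big\{m^{1/(2^r-1)},\ \Big(\frac{\log n}{m}\Big)^{1/2^r}\Big\}\Big].$$

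**Theorem 2.** For $n\ge n_0$ and $1\le m\le\log n$,
$$\exp(-Cm\,b_{n,m}\log^2b_{n,m})\le R(n,m)\le C\exp(-cm\,b_{n,m}).$$
The upper bound is attained by (1), after discarding a constant fraction of the reads if $m$ is of order $\log n$. The lower bound holds for all $m$.

Thus, apart from the logarithmic factor,
$$\log\frac1{R(n,m)}\ \text{ has order }\ \min\big\{m^{1-2^{-r}}(\log n)^{2^{-r}},\ m^\theta\big\}.$$
Additional samples help until $\log n$ is about $m^{1+\theta}$. Each additional principal component replaces their contribution by its square root.

Now let the depths $N_i$ be independent $\operatorname{Pois}(\nu)$ variables, and write $R_{\rm Pois}(n,\nu)$ for the minimax risk.

**Corollary 3.** Let $n\ge n_0$, $1\le\nu\le\log n$ and $\lambda=\log(e\nu^{-1}\log n)$. Then
$$\exp\Big\{-\frac{C\log n\,\log^2(2\lambda)}{\lambda^{1-2^{-r}}}\Big\}\le R_{\rm Pois}(n,\nu)\le C\exp\Big\{-\frac{c\log n}{\lambda^{1-2^{-r}}}\Big\}.$$

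A few unusually deep samples therefore restore consistency at a fixed mean depth, although the rate is slower than every power of $n$. Subsampling all data to a fixed common depth destroys this uniform consistency.

### 4.3. Estimation of a typical subspace

**Theorem 4.** For almost every $r$-dimensional subspace $V\subset\mathbf 1^\perp$ there are constants $c_V,C_V>0$ with the following property. If Assumption 1 holds, $V(Z^*)=V$ and $m\le(\log n)^{r/(r+1)}$, then the estimator (1) satisfies
$$\mathbf E\,\Delta(\hat V,V)\le C_V\exp(-c_Vm^{1+1/r}).$$

For $r\ge2$ we have $1+1/r>\theta$. For every $r$, a typical subspace can be estimated at a polynomial rate at depth $(\log n)^{r/(r+1)}$, where the minimax rate is still subpolynomial.

The idea behind the proofs is as follows. On $V$, one ratio of taxa is a product of powers $x_1^{\alpha_1}\cdots x_r^{\alpha_r}$ of $r$ other ratios. The counts reveal only polynomial moments, and a polynomial that is very small on one branch of this multivalued function must be small on many branches. When $\alpha_1\ll\cdots\ll\alpha_r$, the branches form nested clusters. At accuracy about $e^{-mb}$, a cluster with $t$ zeros forces about $bt$ such clusters at the next scale. Iterating $t\mapsto bt^2$ gives $b^{2^r-1}$ zeros, which cannot exceed the degree $m$. The upper bound shows that no other arrangement of the branches is worse.

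Several of the tools are classical. We use the Christoffel function to locate a support [17], the duality between approximation and moment matching [5, 14], and counting in Bohr sets [18]. The alternation of extrapolation and interpolation comes from transcendence theory [19].

## 5. Discussion

The row space of a low-rank composition matrix can be estimated from two reads per sample. For a low-rank clr matrix, no fixed depth suffices. The resulting ambiguity is very small, and its exponent is determined by the rank alone.

Three questions remain open. The upper and lower bounds differ by a squared logarithm in the exponent. The constants depend on $p$ and $B$, so the results do not prescribe a depth for a study with many rare taxa. Finally, (1) is a nonconvex problem, and we have not given an efficient algorithm for it.

## Appendix

For a function $f$ of a count vector of depth $m$, write
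$$\Phi_f(z)=\mathbf E_zf(W)=f^T\pi_m(z).$$
These are exactly the homogeneous polynomials of degree $m$ in $\operatorname{softmax}(z)$. The values of $f$ are the coefficients divided by multinomial coefficients. For vectors, $|\cdot|$ is the maximum norm and $\operatorname{dist}$ is Euclidean distance.

### A.1. Proof of Theorems

The theorems follow from two lemmas. The first separates a point from a subspace.

**Lemma 5.** There are constants $b_0\ge1$ and $c_0>0$ with the following property. Let $V\subset\mathbf 1^\perp$ have dimension $r$, let $b\ge b_0$, and let $z^0\in\mathcal B$ satisfy $\operatorname{dist}(z^0,V)\ge e^{-mb}$.

(a) If $b^{2^r-1}\le c_0m$, there is a complex-valued $f$ with
$$\Phi_f(z^0)=1,\qquad\max_{V\cap\mathcal B}|\Phi_f|\le e^{-mb},\qquad\|f\|_\infty\le\Lambda=\exp(Cmb^{2^r}).$$

(b) For almost every $V$, with constants that may depend on $V$, the same holds whenever $b^r\le c_0m$, with $\Lambda=\exp(Cmb)$.

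The second lemma gives two subspaces that cannot be separated. Put $a=B/2$ and $\mathcal U=[-a,a]^r$.

**Lemma 6.** Let $b$ be an integer with $2\le b\le2m^{1/(2^r-1)}$. Put $\eta=0$ if $b^{2^r-1}\ge m$, and $\eta=\exp(-2mb^{2^r})$ otherwise. There are linear maps $z,z':\mathbb R^r\to\mathbf 1^\perp$ that send $\mathcal U$ into $\mathcal B$ and have all singular values at least $p^{-1/2}$, whose images $V,V'$ satisfy
$$\Delta(V,V')\ge\exp(-Cmb\log^2b),$$
and such that, for every real $f$,
$$\max_{u\in\mathcal U}|\Phi_f(z'(u))-\Phi_f(z(u))|\le\tfrac12\Big\{\max_{u\in\mathcal U}|\Phi_f(z(u))|+\eta\|f\|_\infty\Big\}.\tag{3}$$

#### A.1.1. Upper bounds in Theorems 1, 2 and 4

Let $G,G'\in\mathcal G$ have subspaces $V,V'$, and let $\epsilon>\|\pi_m(G)-\pi_m(G')\|_1$. Put $k=\lfloor m/2\rfloor$, and take $b$ and $\Lambda$ as in Lemma 5 at depth $k$. Define
$$\Sigma=\int\pi_k\pi_k^T\,dG,\qquad \chi(z)=\pi_k(z)^T(\Sigma+\epsilon I)^{-1}\pi_k(z)\ge0.$$
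Taking a trace gives $\int\chi\,dG\le D$.

Two disjoint random sets of $k$ reads have joint count distribution $\pi_k(z)\pi_k(z)^T$. So $\chi(z)$ is the mean of a statistic of $m$ reads that is bounded by $1/\epsilon$. It follows that $\int\chi\,dG'\le D+1$.

If $z\in\mathcal B$ and $\operatorname{dist}(z,V)\ge e^{-kb}$, take $f$ from Lemma 5. The Cauchy–Schwarz inequality gives
$$1\le\chi(z)\,\bar f^T(\Sigma+\epsilon I)f\le\chi(z)\,(e^{-2kb}+\epsilon D\Lambda^2).$$
Such points therefore have $G'$-measure at most $(D+1)(e^{-2kb}+\epsilon D\Lambda^2)$. The eigenvalue condition gives $\kappa\Delta(V,V')^2\le\int\operatorname{dist}(z,V)^2\,dG'$. Letting $\epsilon$ decrease, we obtain
$$\Delta(V,V')^2\le CD^2\big\{e^{-2kb}+\Lambda^2\|\pi_m(G)-\pi_m(G')\|_1\big\}.\tag{4}$$

All three upper bounds are trivial for bounded $m$, so let $m$ be large. Theorem 1 follows from (4) with $b=(c_0k)^{1/(2^r-1)}$.

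With $G=G^*$ and $G'=\hat G$, (2) and (4) give
$$\mathbf E\,\Delta(\hat V,V)^2\le CD^3\big(e^{-2kb}+\Lambda^2n^{-1/2}\big).\tag{5}$$
For Theorem 2, first suppose that $b_{n,m}\ge b_1$, a large constant. Take $b=cb_{n,m}$ with $c$ small. Then Lemma 5(a) applies and $\Lambda^2e^{2kb}\le\sqrt n$, which proves the bound.

If $b_{n,m}<b_1$, then $m$ is of order $\log n$. Keep $m'=\lfloor b_1^{-2^r}\log n\rfloor\le m$ random reads from each sample. Since $b_{n,m'}\ge b_1$, the first case gives risk at most $Ce^{-cm}$, as required.

Theorem 4 follows from (5) and Lemma 5(b), with $b$ a small multiple of $m^{1/r}$. ∎

#### A.1.2. Lower bounds in Theorems 1 and 2

Take $z,z'$ from Lemma 6, and let $\mu$ be a finite positive measure on $\mathcal U$. Embed $f\mapsto(\Phi_f\circ z,\eta f)$ in $C(\mathcal U)\oplus\ell^\infty$, with the sum of the two norms. By (3) and the Hahn–Banach theorem, there is a signed measure $\sigma$ on $\mathcal U$ with
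$$\|\sigma\|\le\tfrac12\|\mu\|,\qquad\Big\|\int\pi_m\circ z'\,d\mu-\int\pi_m\circ z\,d(\mu+\sigma)\Big\|_1\le\tfrac\eta2\|\mu\|.$$

The measure $\mu+\sigma$ need not be positive, so we iterate. Let $\mu_0$ be the uniform distribution on the vertices of $\mathcal U$. Let $\sigma_j$ correspond to $\mu_j$ as above, and put $\mu_{j+1}=|\sigma_j|$. Define
$$\bar\mu'=\sum_{j\ge0}\mu_j,\qquad\bar\mu=\sum_{j\ge0}(\mu_j+\sigma_j)=\mu_0+\sum_{j\ge0}(|\sigma_j|+\sigma_j).$$
Both measures dominate $\mu_0$. The vectors $\int\pi_m\circ z'\,d\bar\mu'$ and $\int\pi_m\circ z\,d\bar\mu$ differ by at most $\eta$ in $\ell^1$. Since $\|\bar\mu'\|\le2$, both masses lie in $[1,3]$.

Let $G$ and $G'$ be the normalized images of $\bar\mu$ under $z$ and of $\bar\mu'$ under $z'$. Then
$$\|\pi_m(G)-\pi_m(G')\|_1\le2\eta.$$
Their second moment matrices have ranges $V,V'$ and $r$th eigenvalues at least $a^2/(3p)=B^2/(12p)>\kappa$. Choosing $b=\max(2,\lceil m^{1/(2^r-1)}\rceil)$ gives $\eta=0$ and proves Theorem 1.

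For Theorem 2, choose $b=\lceil b_{n,m}\rceil$, so that $\eta\le n^{-2}$. We use Le Cam's two-point argument [13]. Draw the rows independently from $G$, or from $G'$. By Chebyshev's inequality, Assumption 1 holds with probability at least $1-C/n$ in either case. The two laws of the data are within $n\eta$ in total variation.

For any estimator, the two probabilities of an error of at least $\Delta(V,V')/2$ therefore sum to at least $1-n\eta$. Markov's inequality gives $R(n,m)\ge\Delta(V,V')/8$ for $n\ge n_0$. ∎

#### A.1.3. Proof of Corollary 3

For the lower bound, put $m=\lceil8\lambda^{-1}\log n\rceil$. Then $m/(e\nu)\ge e^{\lambda/2}$, so
$$\mathbf P(N_i\ge m)\le(e\nu/m)^m\le n^{-4}.$$
Counts of smaller depth can be generated by subsampling counts of depth $m$. The two priors of Section A.1.2 thus give Poisson data within $n^{-1}+n^{-3}$ in total variation. The same argument applies, and $b_{n,m}\le2\lambda^{2^{-r}}$.

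For the upper bound, put $m=\lfloor(4\lambda)^{-1}\log n\rfloor$ and $\gamma=\mathbf P(N_i\ge m)$. If $m\le\nu$, then $\gamma\ge1/2$. Otherwise,
$$\gamma\ge\{\nu/(em)\}^m\ge e^{-\lambda m}\ge n^{-1/4}.$$
Keep $m$ random reads from each sample that has at least $m$. Let $\hat\pi$ be the frequencies of the resulting count vectors, divided by $n\gamma$. Then (2) holds with $n^{3/4}$ in place of $n$, and so does the upper bound of Theorem 2. Since $\lambda\le1+\log\log n$, we have $b_{n^{3/4},m}\ge\lambda^{2^{-r}}$ for large $n$. ∎

### A.2. Proof of Lemmas

#### A.2.1. Proof of Lemma 5

We use the following result, which is proved in Section A.3. Its constants depend only on $r$.

**Lemma 7.** Let $\alpha\in[-1,1]^r$, and put $\omega_h=e^{2\pi\mathrm i\langle h,\alpha\rangle}$ for $h\in\mathbb Z^r$. Let $E>0$, let $J\ge2$ be an integer, and let $w_0>0$ satisfy $|w_0-1|\ge e^{-E}$. There are integers $J_0,\dots,J_s\ge J$ with $s\le r+2$, and a polynomial $A(w)=\sum_ja_jw^j$ of degree $d\le CJ^{2^r-1}$, such that:

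(i) $A(w_0)=1$ and $\sum_j|a_j|\le(2e^E)^d$;

(ii) whenever $A(\omega_h)\ne0$, there is an $i$ with $|h|>J_i$ and $|A(\omega_h)|\le J^{Cd}e^{EJ_i/J}$.

*Coordinates.* Among the log-ratios $z_j-z_p$, $j<p$, choose $r$ whose determinant on $V$ is largest in absolute value, and call them $u\in\mathbb R^r$. By Cramer's rule, each remaining log-ratio $v$ satisfies $v=\langle\alpha,u\rangle$ on $V$ for some $|\alpha|\le1$. These equations define $V$. Hence one of the residuals
$$y=v-\langle\alpha,u\rangle$$
takes a value $y^0$ at $z^0$ with $|y^0|\ge p^{-1/2}e^{-mb}$. Let $u^0$ be the value of $u$ at $z^0$.

Put $M=\lfloor c_1m\rfloor$, with $c_1$ small, and set
$$w_0=e^{y^0},\qquad E=2mb,\qquad J=\lceil2E/M\rceil.$$
Then $J$ is of order $b$. If $b_0$ is large and $c_0$ is small, Lemma 7 applies and gives $d\le M$.

*A window function.* Let $\phi(\zeta)=\sinh(\zeta)/\zeta$ be the Laplace transform of the uniform law on $[-1,1]$. It satisfies $|\phi(\zeta)|\le e^{|\operatorname{Re}\zeta|}\min(1,|\zeta|^{-1})$. Define
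$$\Psi(\zeta)=\prod_{k=1}^r\Big\{\phi(\zeta_k/2)\prod_{i=0}^s\phi(\zeta_k/J_i)^{MJ_i}\Big\},\qquad\zeta\in\mathbb C^r.$$
This is the Laplace transform of a continuous probability density $\psi$ supported in the cube of radius $(r+3)M+1$. It vanishes at $2\pi\mathrm ih$ for every $h\in\mathbb Z^r\setminus\{0\}$. Since $MJ_i\ge r+1$, for real $x$ with $|x|\le4B$ we have
$$\sum_{|h|>J_i}|\Psi(x-2\pi\mathrm ih)|\le e^{CM}\sum_{|h|>J_i}\Big(\frac{J_i}{2\pi|h|}\Big)^{MJ_i}\le e^{CM-MJ_i}.\tag{6}$$

*The separating function.* Set
$$P(z)=\sum_{j=0}^da_je^{jy}\sum_{l\in\mathbb Z^r}\psi(l+j\alpha)\,e^{\langle l+j\alpha,\,u-u^0\rangle}.\tag{7}$$
Poisson summation, which is justified by (6), gives
$$P(z)=\sum_{h\in\mathbb Z^r}\Psi(u-u^0-2\pi\mathrm ih)\,A(e^y\omega_h).$$
At $z^0$ only the term $h=0$ remains, so $P(z^0)=A(w_0)=1$. On $V\cap\mathcal B$ we have $y=0$. Using (ii), (6), $d\le M$ and $E/J\le M/2$, we get
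$$|P(z)|\le J^{Cd}e^{CM}\sum_ie^{-MJ_i/2}\le\exp(Cm\log J-2mb).\tag{8}$$

By (7), $P$ is a linear combination of the functions $e^{\langle l,u\rangle+jv}$ with $|l|\le(r+5)M$ and $0\le j\le M$. These are Laurent monomials of total degree zero in $X=\operatorname{softmax}(z)$. Poisson summation also gives $\sum_l\psi(l+j\alpha)=1$, so the coefficients have absolute sum at most $e^{CM}\sum_j|a_j|$.

Choose a monomial $X^\beta$ of degree $m$ with every exponent at least $\lfloor m/p\rfloor$. For small $c_1$, the function $P(z)X^\beta(z)/X^\beta(z^0)$ is a homogeneous polynomial of degree $m$ in $X$, so it equals $\Phi_f$ for some $f$. On $\mathcal B$ we have $e^{-Cm}\le X^\beta\le1$. Part (a) now follows from (8) and (i), for $b_0$ large.

*Part (b).* By the Borel–Cantelli lemma, almost every $\alpha$ satisfies $|\omega_h-1|\ge c_\alpha|h|^{-r-1}$ for all $h\ne0$. For almost every $V$, this holds for each of the finitely many vectors $\alpha$ that can occur above. Replace the polynomial of Lemma 7 by
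$$A(w)=\prod_{|h|\le J}\frac{w-\omega_h}{w_0-\omega_h},\qquad d=(2J+1)^r.$$
For $w_0>0$ and $|\omega|=1$ we have
$$|w_0-\omega|\ge\max\{|w_0-1|,\ |\omega-1|/2\}.\tag{9}$$
Hence $\sum_j|a_j|\le J^{Cd}e^E$, and (ii) holds with $s=0$ and $J_0=J$. The condition $d\le M$ now needs only $b^r\le c_0m$. The rest of the proof is unchanged and gives $\|f\|_\infty\le e^{Cmb}$. ∎

#### A.2.2. Proof of Lemma 6

We use Chebyshev's growth inequality. A polynomial of degree at most $k$ that is bounded by $1$ on $[x_0-\ell,x_0+\ell]$ has modulus at most $(1+2|x-x_0|/\ell)^k$ at any $x\in\mathbb C$.

*Parameters.* Choose a large constant $C_1$ and then a large constant $C_2$, and put
$$q=\lceil C_1\log b\rceil,\quad E=C_2mqb,\quad\varepsilon=e^{-E},\quad t_i=b^{2^{i-1}-1},\quad K_i=3qbt_i.$$
Thus $t_1=1$ and $t_{i+1}=bt_i^2$. Since $bt_r\le b^{2^r-1}\le Cm$ and $\log(16K_r)\le Cb$, we may assume that
$$(16K_i)^{2K_i}\le1/\varepsilon,\qquad1\le i\le r.\tag{10}$$

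Put $\alpha_0=0$ and $\alpha_i=\varepsilon^{r+1-i}$ for $1\le i\le r+1$, and let $\alpha=(\alpha_1,\dots,\alpha_r)$. Let $z(u,v)$ be the vector $(u_1,\dots,u_r,v,0,\dots,0)$ with its mean subtracted. Then
$$\Phi_f(z(u,v))=\frac{P(u,v)}{S(u,v)^m},\qquad S(u,v)=\sum_ke^{u_k}+e^v+p-r-1,$$
where $P$ is a polynomial of degree at most $m$ in $e^{u_1},\dots,e^{u_r},e^v$. Define
$$H(\rho)=\max\big\{|P(u,\langle\alpha,u\rangle+y)|:\ u\in\mathcal U,\ y\in\mathbb C,\ |y|\le\rho\big\}.$$

For $0<\rho\le1$, the image of the disc $|y|\le\rho$ under $e^y-1$ contains the disc of radius $\rho/2$ about zero. Since $P$ has degree at most $m$ in $e^y-1$,
$$H(x\rho)\le(2e^x)^mH(\rho)\quad(x\ge0),\qquad H(1)\le(4/\rho)^mH(\rho).\tag{11}$$

The main step is to show, for $1\le i\le r$, that
$$H(\alpha_{i-1})\le\varepsilon^{qt_i}H(\alpha_i)\quad\Longrightarrow\quad H(\alpha_i)\le\varepsilon^{qt_{i+1}}H(\alpha_{i+1}).\tag{12}$$
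Write $t=t_i$ and $K=K_i$. We may normalize so that $H(\alpha_i)=1$. Let this maximum be attained with $u=u^0$.

*Extrapolation.* Let $u(\zeta)$ be $u^0$ with its $i$th coordinate replaced by $\zeta\in\mathbb C$. For $|w|\le\alpha_{i-1}$, put
$$F(\zeta)=P\big(u(\zeta),\langle\alpha,u(\zeta)\rangle+w\big).$$
By hypothesis, $|F|\le\varepsilon^{qt}$ on $[-a,a]$.

Fix $\zeta$ and let $v=\langle\alpha,u(\zeta)\rangle+w$. For $\xi\in[-a,a]$ we have $|v-\langle\alpha,u(\xi)\rangle|\le(|\zeta|+a+1)\alpha_i$. So (11) gives $|P(u(\xi),v)|\le(2e^{|\zeta|+a+1})^m$. Chebyshev's growth inequality in the variable $e^\xi$ yields
$$|F(\zeta)|\le e^{Cm(1+|\zeta|)}.$$

Put $R=a+2\pi K$ and $T=\lceil3tE\rceil=\lceil C_2mK\rceil$. Let $F_T$ be the Taylor polynomial of $F$ at zero of degree $T-1$. Cauchy's estimates on the circle of radius $3e^2R$ give
$$|F(\zeta)-F_T(\zeta)|\le e^{CmK}\{|\zeta|/(3e^2R)\}^T,\qquad|\zeta|\le R.$$
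Apply this on $[-a,a]$, and then apply the growth inequality to $F_T$. For $|\zeta|\le R$ we obtain
$$|F(\zeta)|\le\varepsilon^{qt}(3R/a)^T+2e^{CmK-2T}\le2\varepsilon^{3t}.\tag{13}$$
The last inequality needs $q\ge C\log K$, which holds for large $C_1$, and $T\ge CmK$, which holds for large $C_2$.

*The other branches.* Let
$$g(y)=P(u^0,\langle\alpha,u^0\rangle+\alpha_iy).$$
Then $\max_{|y|\le1}|g|=1$, and $|g|\le H(\alpha_{i+1})$ on the circle $|y|=1/\varepsilon$.

The function $P$ has period $2\pi\mathrm i$ in $u_i$. Take $\zeta=u_i^0+2\pi\mathrm ih$ in (13), for $h=1,\dots,K$. If $i\ge2$, this shows that $|g|\le2\varepsilon^{3t}$ on the discs $|y-2\pi\mathrm ih|\le\varepsilon$. If $i=1$, it gives the same bound at their centers, and in that case $t=1$.

*Interpolation.* Put $\Omega(\zeta)=\prod_{h=1}^K(\zeta-2\pi\mathrm ih)^t$. For $|y|\le1$, apply the residue theorem on $|\zeta|=1/\varepsilon$ to
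$$\frac{\Omega(y)\,g(\zeta)}{\Omega(\zeta)(\zeta-y)}.$$
The residue at $y$ is $g(y)$.

By (10), $|\Omega(y)|\le(8K)^{Kt}\le\varepsilon^{-t/2}$. On the circle $|\zeta-2\pi\mathrm ih|=\varepsilon$ we have $|\Omega(\zeta)|\ge\varepsilon^t$ and $|\zeta-y|\ge1$. So for $i\ge2$, each of the other residues has modulus at most $2\varepsilon$. The same holds for $i=1$, where the poles are simple and $|\Omega'|\ge1$ at them. These residues total at most $2K\varepsilon\le1/2$.

On the large circle, $|\Omega(y)/\Omega(\zeta)|\le(16K\varepsilon)^{Kt}\le\varepsilon^{Kt/2}$. Maximizing over $y$ gives
$$1\le\tfrac12+2\varepsilon^{Kt/2}H(\alpha_{i+1}).$$
Hence $1\le\varepsilon^{Kt/3}H(\alpha_{i+1})$. Since $Kt/3=qt_{i+1}$, this proves (12).

*Conclusion.* Suppose that $H(\alpha_1)>\varepsilon^{-q}H(0)$. Applying (12) for $i=1,\dots,r$ gives
$$0<H(\alpha_1)\le H(\alpha_r)\le\varepsilon^{qb^{2^r-1}}H(1).$$
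If $b^{2^r-1}\ge m$, this contradicts the second inequality in (11), since $\alpha_r=\varepsilon<1/4$ and $q\ge2$. Otherwise, the bound $H(1)\le e^{Cm}\|f\|_\infty$ gives $H(\alpha_1)\le\eta\|f\|_\infty$. In all cases,
$$H(\alpha_1)\le\varepsilon^{-q}H(0)+\eta\|f\|_\infty.\tag{14}$$

Put $\tau=\varepsilon^{q+1}\alpha_1$, and define
$$z(u)=z(u,\langle\alpha,u\rangle),\qquad z'(u)=z(u,\langle\alpha,u\rangle+\tau u_1).$$
By the Schwarz lemma, the corresponding values of $P$ differ by at most $2a\varepsilon^{q+1}H(\alpha_1)$. Also $S^{-m}\le1$, $|\partial_vS^{-m}|\le m$ and $m\alpha_1\le1$. With (14), this gives
$$|\Phi_f(z'(u))-\Phi_f(z(u))|\le3a\varepsilon^{q+1}H(\alpha_1)\le3a\varepsilon\{H(0)+\eta\|f\|_\infty\}.$$
Since $H(0)\le e^{Cm}\max_{\mathcal U}|\Phi_f\circ z|$, inequality (3) follows for large $C_2$.

Before centering, all coordinates lie in $[-a,a]$, so both maps send $\mathcal U$ into $\mathcal B$. Centering a vector that has a zero coordinate reduces its Euclidean norm by a factor of at most $\sqrt p$, which gives the bound on the singular values. Finally, the linear functional $v-\langle\alpha,u\rangle$ has bounded norm, vanishes on $V$, and equals $\tau$ at $z'(e_1)$. Hence
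$$\Delta(V,V')\ge c\tau=c\,e^{-(q+r+1)E}\ge\exp(-Cmb\log^2b).\qquad∎$$

### A.3. Proof of Lemma 7

All constants here depend only on $r$. Put $\varepsilon=e^{-E}$ and $\|h\|=|\omega_h-1|$. This function of $h$ is even and satisfies the triangle inequality. Let $L=C_3J^{2^r}$, where $C_3$ is fixed in Step 3.

*Step 1: there are few scales.* For $0<|h|\le L$, append to $h$ the integer nearest to $\langle h,\alpha\rangle$, obtaining $\tilde h\in\mathbb Z^{r+1}$. The linear form $\ell(\tilde h)=\langle h,\alpha\rangle-\tilde h_{r+1}$ satisfies $4|\ell(\tilde h)|\le\|h\|\le2\pi|\ell(\tilde h)|$.

Among these vectors choose $v_1,v_2,\dots$ successively, each minimizing $|\ell|$ outside the span of its predecessors. There are at most $r+1$ of them. If $i$ is least with $\tilde h\in\operatorname{span}(v_1,\dots,v_i)$, then minimality and Cramer's rule give
$$|\ell(v_i)|\le|\ell(\tilde h)|\le CL^{r+1}|\ell(v_i)|.$$
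Therefore the set
$$\mathcal D=\{\varepsilon,2\}\cup\{\|h\|:\ |h|\le L,\ \|h\|\ge\varepsilon\}$$
is covered by $r+3$ intervals of the form $[x,CL^{r+1}x]$.

Double the right endpoint of each interval, and consider the connected components of their union that meet $\mathcal D$. Let $\tau_0<\dots<\tau_s=2$ be the largest elements of $\mathcal D$ in these components, so that $s\le r+2$. Put
$$\Gamma_i=\{h\in\mathbb Z^r:\|h\|\le\tau_i\},\qquad\Gamma_i(K)=\{h\in\Gamma_i:|h|\le K\}.$$
Then $\Gamma_s=\mathbb Z^r$, and $\mathcal D$ does not meet $(\tau_i,2\tau_i]$. With $Q=(2CL^{r+1})^{r+3}$, we have $\tau_0\le Q\varepsilon$ and
$$h,h'\in\Gamma_i,\ |h+h'|\le L\ \Longrightarrow\ h+h'\in\Gamma_i,\tag{15}$$
$$h\in\Gamma_i(L)\setminus\Gamma_{i-1}\ \Longrightarrow\ \|h\|\ge\tau_i/Q\qquad(i\ge1).\tag{16}$$

*Step 2: the zeros.* Put $J'=2^{r+2}J$ and $d_{-1}=1$. We construct multisets $S_i$ of size $d_i$, using the radii $K_i=J'd_{i-1}$. Step 3 checks inductively that $(r+3)K_i\le L$, which justifies every use of (15).

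Let $S_0=\Gamma_0(K_0)$. For $i\ge1$, call $h,h'\in\Gamma_i(K_i)$ equivalent if $h-h'\in\Gamma_{i-1}$. This is an equivalence relation by (15). Let $T_i$ contain one element of least maximum norm from each class, so that $0\in T_i$. Set
$$S_i=T_i+S_{i-1},\qquad d_i=(\#T_i)\,d_{i-1},$$
counting sums with multiplicity. By (15), $S_i\subset\Gamma_i(L)$. Define
$$F_i(w)=\prod_{g\in S_i}(w-\omega_g),\qquad A_i=F_i/F_i(w_0),\qquad A=A_s.$$
Part (i) follows from (9).

*Step 3: the degree.* Write $n_i(K)=\#\Gamma_i(K)$, and let $\rho_i$ be the dimension of the span of $\Gamma_i(K_i)$. Both $K_i$ and $\rho_i$ are nondecreasing.

For an integer $j\ge1$ and $K\le L$, cover the cube of radius $jK$ by $(2j)^r$ cubes of side $K$. Taking differences within each cube and using (15) gives
$$n_i(jK)\le(2j)^rn_i(K).\tag{17}$$
The sets $t+\Gamma_{i-1}(K_i)$, $t\in T_i$, are disjoint subsets of $\Gamma_i(2K_i)$. Hence
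$$(\#T_i)\,n_{i-1}(K_i)\le4^rn_i(K_i).\tag{18}$$

We also claim that
$$n_{i-1}(K_i)\ge c\,(K_i/K_{i-1})^{\rho_{i-1}}\,n_{i-1}(K_{i-1}).\tag{19}$$
Write $K=K_{i-1}$. Let $U$ be the span of $\Gamma_{i-1}(K)$, and choose a basis of $U$ from that set. For $x\in U$ with $|x|\le K_i$, obtain $[x]$ by rounding the coordinates of $x$ in this basis toward zero. Then $|x-[x]|\le rK$. Rounding along the segment from $0$ to $x$ gives a walk from $0$ to $[x]$, with basis vectors and their negatives as steps, inside the cube of radius $(r+1)K_i$. So $[x]\in\Gamma_{i-1}$ by (15).

A volume comparison in $U$ gives at least $\{K_i/((2r+3)K)\}^{\rho_{i-1}}$ such points $x$ at mutual distance at least $(2r+3)K$. The corresponding sets $[x]+\Gamma_{i-1}(K)$ are disjoint and lie in $\Gamma_{i-1}((r+2)K_i)$. Together with (17), this proves (19).

Now put
$$Y_i=J'd_i\,\frac{(3K_i)^{\rho_i}}{n_i(K_i)}.$$
Some projection onto $\rho_i$ coordinates is injective on $\Gamma_i(K_i)$, so $n_i(K_i)\le(3K_i)^{\rho_i}$. Hence $Y_i\ge J'd_i=K_{i+1}$. We have $Y_0=J'(3J')^{\rho_0}$, and (18) and (19) give
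$$Y_i\le CY_{i-1}K_i^{\rho_i-\rho_{i-1}}\le CY_{i-1}^{1+\rho_i-\rho_{i-1}}\le CY_{i-1}^{2^{\rho_i-\rho_{i-1}}}.$$
There are at most $r+2$ steps, so $Y_i\le C_4J^{2^{\rho_i}}$, with $C_4$ independent of $C_3$. Taking $C_3=(r+3)C_4$ closes the induction and gives $d=d_s\le CJ^{2^r-1}$.

*Step 4: the values.* We prove by induction on $i$ that, if $h\in\Gamma_i$ and $A_i(\omega_h)\ne0$, then for some $0\le j\le i$,
$$2^i|h|>K_j\qquad\text{and}\qquad|A_i(\omega_h)|\le(4Q)^{d_i}\varepsilon^{-d_{j-1}}.\tag{20}$$
Every factor of $F_i(\omega_h)$ has modulus at most $2\tau_i$. By (9), every factor of $F_i(w_0)$ has modulus at least $\varepsilon$.

For $i=0$, a nonzero value forces $|h|>K_0$, and its modulus is at most $(2\tau_0/\varepsilon)^{d_0}\le(4Q)^{d_0}$.

Let $i\ge1$. If $t\in T_i\setminus\{0\}$ and $g\in S_{i-1}$, then $t+g\notin\Gamma_{i-1}$ by (15). So (9) and (16) give
$$|F_i(w_0)|\ge|F_{i-1}(w_0)|\,\{\tau_i/(2Q)\}^{d_i-d_{i-1}}.\tag{21}$$
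If $|h|>K_i$, then (21) and $\tau_i\le2$ give $|A_i(\omega_h)|\le(4Q)^{d_i}\varepsilon^{-d_{i-1}}$. This is (20) with $j=i$.

If $|h|\le K_i$, let $t\in T_i$ represent $h$. Then $h-t\in\Gamma_{i-1}$ and $|h-t|\le2|h|$. The factors indexed by $t+S_{i-1}$ contribute $|F_{i-1}(\omega_{h-t})|$ to $|F_i(\omega_h)|$. By (21),
$$|A_i(\omega_h)|\le(4Q)^{d_i-d_{i-1}}\,|A_{i-1}(\omega_{h-t})|.$$
The induction hypothesis for $h-t$ now gives (20).

Finally, take $i=s$ and $J_j=Jd_{j-1}$. Since $2^s\le J'/J$ and $4Q\le J^C$, (20) gives part (ii). ∎
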